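# Strong subadditivity and the information distance on the majorization lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether strong subadditivity and the triangle inequality for the information distance survive when joint distributions are replaced by meets in the majorization lattice. Both fail, and we find their optimal dimension-free substitutes: (i) the Shannon entropy, the Tsallis entropies with $0<\alpha\le2$ and the Rényi entropies with $0<\alpha<1$ are strongly subadditive up to a factor $2$, for any number of distributions; (ii) the quantity $[2H(\mathbf p\wedge\mathbf q)-H(\mathbf p)-H(\mathbf q)]^\gamma$ is a metric in all dimensions if and only if $0<\gamma\le\log_62$. The proofs yield infinitely many linear inequalities for the Shannon entropy that do not follow from direct-sum or tensor-product majorization precursors, and show that the entropy cone of two distributions is not polyhedral. For step densities and smooth functionals $\int\varphi(p)$ with $\varphi''<0$, the exponent $1/2$ gives a metric exactly when $\varphi$ is matrix concave of order two.

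**Index Terms:** Majorization lattice, strong subadditivity, information distance, Shannon entropy, Rényi entropy, Tsallis entropy, matrix concavity.

## I. Introduction

Majorization compares probability distributions by their concentration [1], and it turns the sorted distributions into a lattice [2], [3]. Cicalese and Vaccaro proved that the Shannon entropy is subadditive and supermodular on this lattice, and suggested an information calculus modelled on the classical one [3]. Stévins, Jabbour, Deside and Cerf [4] traced both properties to majorization relations, or *precursors*:
$$(\mathbf p\wedge\mathbf q)\oplus(\mathbf p\vee\mathbf q)\prec\mathbf p\oplus\mathbf q\prec(\mathbf p\wedge\mathbf q)\oplus\mathbf e,\qquad \mathbf p\otimes\mathbf q\prec\mathbf p\wedge\mathbf q,$$
where $\mathbf e=(1,0,\dots,0)$. Extensions to Rényi, Tsallis and Sharma–Mittal entropies appear in [4]–[6].

In such a calculus the meet stands for the joint distribution. Conditional entropy then reads $H(\mathbf p|\mathbf r)=H(\mathbf p\wedge\mathbf r)-H(\mathbf r)$, and the information distance $H(X|Y)+H(Y|X)$ becomes
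$$D_\wedge(\mathbf p,\mathbf q)=2H(\mathbf p\wedge\mathbf q)-H(\mathbf p)-H(\mathbf q).$$
This is also the majorization lower bound on Vidyasagar's minimum-entropy coupling distance [7], [8]. However, supermodularity points the wrong way for strong subadditivity, on which the classical triangle inequality rests. The known lattice metric uses the join instead: $D_\vee=H(\mathbf p)+H(\mathbf q)-2H(\mathbf p\vee\mathbf q)$ [9], with Rényi versions in [5], [10].

We ask how much of strong subadditivity and of the triangle inequality for $D_\wedge$ remains, and whether precursors account for it. To our knowledge, neither property was known even up to a dimension-free constant. We obtain the optimal constants and show that precursors of the above types give no finite constant at all. This resembles the situation for four random variables, which obey non-Shannon inequalities [11], in fact infinitely many [12].

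**Organization and main results:** Section II fixes notation. Section III reduces linear inequalities on the lattice to inequalities in three real numbers (Theorem 1). Section IV proves strong subadditivity with the factor $2$ (Theorem 2), an infinite family of inequalities (Theorem 3) and the metric exponent $\log_62$ (Theorem 4), and then rules out precursors (Corollary 2). Section V treats step densities (Theorem 5), and Section VI concludes.

## II. Preliminaries

Let $\mathcal P_d^\downarrow$ be the set of non-increasing probability vectors of length $d$. Let $\mathcal P^\downarrow$ be the union of these sets, with zero padding. Put $S_k(\mathbf p)=p_1+\dots+p_k$. Then $\mathbf p\prec\mathbf q$ means that $S_k(\mathbf p)\le S_k(\mathbf q)$ for all $k$, and the partial sums of a meet are the minima of the partial sums [3]. Logarithms are natural.

**Definition 1.** A sum-concave function $F(\mathbf p)=\sum_i\varphi(p_i)$ is *regular* if $\varphi$ is continuous on $[0,\infty)$, $\varphi(0)=0$, and the *curvature* $w=-\varphi''$ is continuous and positive on $(0,\infty)$.

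The Shannon entropy $H=T_1$ has curvature $1/t$. The Tsallis entropy $T_\alpha$, given by $\varphi(t)=(t^\alpha-t)/(1-\alpha)$, has curvature $\alpha t^{\alpha-2}$. The Rényi entropy is $H_\alpha=\frac1{1-\alpha}\ln\|\mathbf p\|_\alpha^\alpha$.

We work with the *profile* $f_{\mathbf p}(t)=\sum_i\min(p_i,t)$, for $t\ge0$. It is concave, and its slope at $t$ is the number of entries exceeding $t$. The following facts are standard (see [1], and [13] for the convex order).

**Lemma 1.** Let $\mathbf p,\mathbf q\in\mathcal P_d^\downarrow$, and set $p_0=\infty$ and $p_{d+1}=0$.

(a) $f_{\mathbf p}(t)\le kt+1-S_k(\mathbf p)$ for $0\le k\le d$, with equality exactly when $p_{k+1}\le t\le p_k$.

(b) $\mathbf p\prec\mathbf q$ if and only if $f_{\mathbf p}\ge f_{\mathbf q}$. Moreover, $f_{\mathbf p\vee\mathbf q}=\min(f_{\mathbf p},f_{\mathbf q})$.

(c) For regular $F$, we have $F(\mathbf p)-F(\mathbf q)=\int_0^\infty(f_{\mathbf p}-f_{\mathbf q})\,w\,dt$.

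*Proof.* The right side of (a) is $\sum_{i\le k}t+\sum_{i>k}p_i$, so we may compare term by term. The equivalence in (b) is the Hardy–Littlewood–Pólya criterion [1]. The minimum of two profiles is concave, piecewise linear with integer slopes, and rises from $0$ to $1$, so it is again a profile. For (c), sum the identity $\varphi(s)=s\varphi'(M)+\int_0^M\min(s,t)w(t)\,dt$ over the entries, with $M$ large. ∎

For any function $F$ on the lattice, define $F(\mathbf p|\mathbf r)$, $D_\wedge$ and $D_\vee$ as in Section I, and set
$$A=F(\mathbf p)-F(\mathbf p\vee\mathbf q),\qquad B=F(\mathbf q)-F(\mathbf p\vee\mathbf q),$$
$$\Delta=F(\mathbf p\wedge\mathbf q)+F(\mathbf p\vee\mathbf q)-F(\mathbf p)-F(\mathbf q).$$
Thus $D_\vee=A+B$ and $D_\wedge=A+B+2\Delta$. For regular $F$, Lemma 1 gives
$$A=\int(f_{\mathbf p}-f_{\mathbf q})_+w,\quad B=\int(f_{\mathbf q}-f_{\mathbf p})_+w,\quad \Delta=\int\big(f_{\mathbf p\wedge\mathbf q}-\max(f_{\mathbf p},f_{\mathbf q})\big)w\ge0. \tag{1}$$

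**Definition 2.** A pair $(\lambda,\mu)$ is *admissible* for $F$ if $\Delta\le\lambda A+\mu B$ for all $\mathbf p,\mathbf q\in\mathcal P^\downarrow$.

Finally, to a triple $x<c<y$ we associate $a=c-x$, $b=y-c$, the trapezoid $\tau(t)=\min(t-x,\,y-t,\,a,\,b)$, and the integrals
$$L=\int_x^c(c-t)w\,dt,\qquad R=\int_c^y(t-c)w\,dt,$$
$$Z=\int_x^y\tau w\,dt=\varphi(c)+\varphi(x+b)-\varphi(x)-\varphi(y).$$

## III. A three-point reduction on the lattice

The profile of a meet can exceed the maximum of the individual profiles. The next lemma shows that wherever this happens, two of those profiles must separate at a proportional rate.

**Lemma 2.** Let $\mathbf m$ be the meet of $\mathbf p^1,\dots,\mathbf p^n\in\mathcal P_d^\downarrow$, and let $f=\max_if_{\mathbf p^i}$. Then $f_{\mathbf m}=f$ outside finitely many disjoint intervals $(x,y)$. For each of them there are $c\in(x,y)$, $N>0$ and two profiles $u,v$ among the $f_{\mathbf p^i}$ such that $f_{\mathbf m}-f\le N\tau$ on $[x,y]$ and
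$$u-v\ge N(c-t)\ \text{ on }[x,c],\qquad v-u\ge N(t-c)\ \text{ on }[c,y]. \tag{2}$$

*Proof.* For $0\le k\le d$, put $\ell_k(t)=kt+1-S_k(\mathbf m)$, and choose $\mathbf r^k$ among the $\mathbf p^i$ with $S_k(\mathbf r^k)=S_k(\mathbf m)$. On $J_k=[r^k_{k+1},r^k_k]$, Lemma 1 gives
$$\ell_k=f_{\mathbf r^k}\le f\le f_{\mathbf m}\le\ell_k.$$
Hence $f_{\mathbf m}=f$ on $J_k$, and $J_k\subseteq[m_{k+1},m_k]$. Since $0\in J_d$ and $J_0$ is unbounded, only the gaps $(x,y)=(r^k_k,r^{k-1}_k)$, for $1\le k\le d$, remain.

Fix a nonempty gap, and let $u=f_{\mathbf r^k}$ and $v=f_{\mathbf r^{k-1}}$. On the gap, $u$ has slope at most $k-1$ and $v$ has slope at least $k$. At its ends,
$$u(x)=\ell_k(x)\ge v(x),\qquad v(y)=\ell_{k-1}(y)\ge u(y).$$
If $v(x)=u(x)$, then $v\ge\ell_k\ge f_{\mathbf m}$ on the gap, and we discard it. We also discard it if $u(y)=v(y)$, since then $u\ge\ell_{k-1}\ge f_{\mathbf m}$. Otherwise $u(c)=v(c)$ for some $c\in(x,y)$.

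Let $\bar u$ be the affine function agreeing with $u$ at $x$ and $c$, and $\bar v$ the one agreeing with $v$ at $c$ and $y$. Their slopes satisfy $\sigma\le k-1$ and $\sigma'\ge k$. Put $N=\sigma'-\sigma$. By concavity, $u\ge\bar u$ and $v\le\bar v$ on $[x,c]$, and the reverse inequalities hold on $[c,y]$. This proves (2), and shows that $f\ge g:=\max(\bar u,\bar v)$ on $[x,y]$.

The function $\ell_k-g$ vanishes at $x$, has slope $k-\sigma\le N$ on $[x,c]$, and is non-increasing on $[c,y]$. So $\ell_k-g\le N\min(t-x,a)$. Symmetrically, $\ell_{k-1}-g\le N\min(y-t,b)$. As $f_{\mathbf m}\le\min(\ell_k,\ell_{k-1})$, we obtain $f_{\mathbf m}-f\le N\tau$. ∎

The following vectors saturate these estimates asymptotically. Take $0<x<c<y$ and an integer $k>a/x$. Writing $s^{\times k}$ for $k$ copies of $s$, let
$$\mathbf p=\big((y+\tfrac bk)^{\times k},\,x,\,x^{\times k}\big),\qquad \mathbf q=\big(y^{\times k},\,y,\,(x-\tfrac ak)^{\times k}\big). \tag{3}$$
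They have the same sum, and comparing partial sums gives
$$\mathbf p\wedge\mathbf q=\big(y^{\times k},\,x+b,\,x^{\times k}\big),\qquad \mathbf p\vee\mathbf q=\big((y+\tfrac bk)^{\times k},\,c,\,(x-\tfrac ak)^{\times k}\big).$$
Therefore $\Delta=Z$ and, as $k\to\infty$,
$$\begin{aligned}A&=\varphi(x)-\varphi(c)+k[\varphi(x)-\varphi(x-a/k)]\to L,\\ B&=\varphi(y)-\varphi(c)+k[\varphi(y)-\varphi(y+b/k)]\to R.\end{aligned} \tag{4}$$

**Theorem 1.** Let $F$ be regular and $\lambda,\mu>0$. If
$$Z\le\min(\lambda L+\mu R,\ \mu L+\lambda R)\qquad\text{for all }0<x<c<y, \tag{5}$$
then $(\lambda,\mu)$ is admissible. For Shannon and Tsallis entropies, the converse also holds.

*Proof.* By monotone convergence, (5) extends to $x=0$. Apply Lemma 2 to $\mathbf p,\mathbf q$. In (1), each interval contributes at most $NZ$ to $\Delta$. It contributes at least $NL$ to one of $A,B$ and at least $NR$ to the other. Summing over the intervals gives admissibility.

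If $w$ is proportional to a power of $t$, then $A$, $B$ and $\Delta$ are homogeneous of the same degree in the vectors. Admissibility therefore applies to the unnormalized pair (3), in either order, and (4) gives (5). ∎

The same vectors provide all of our lower bounds on constants.

**Lemma 3.** Let $F$ be regular, or a Rényi entropy with $0<\alpha<\infty$. For any $a_0,b_0>0$, there are pairs in $\mathcal P^\downarrow$ for which the ratio $A:B:\Delta$ is arbitrarily close to $a_0^2:b_0^2:2a_0b_0$. In particular, every admissible pair satisfies $\lambda,\mu>0$ and $\lambda\mu\ge1$.

*Proof.* In (3), fix $k$, take $(a,b)=\varepsilon(a_0,b_0)$, and choose $c$ so that the sum is $1$. As $\varepsilon\to0$, all entries tend to $t_0=1/(2k+1)$. For regular $F$, Taylor's formula gives
$$(A,B,\Delta)=\tfrac12w(t_0)\varepsilon^2\big((1+\tfrac1k)a_0^2,\ (1+\tfrac1k)b_0^2,\ 2a_0b_0\big)+o(\varepsilon^2).$$
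Now let $k\to\infty$. Since $H_\alpha$ is a smooth function of $T_\alpha$ with positive derivative, it has the same limiting ratios. ∎

Admissible pairs translate into weighted triangle inequalities.

**Lemma 4.** If $(\lambda,\mu)$ is admissible for a regular $F$, then for all $\mathbf p,\mathbf q,\mathbf r$,
$$D_\wedge(\mathbf p,\mathbf q)\le(1+2\lambda)D_\wedge(\mathbf p,\mathbf r)+(1+2\mu)D_\wedge(\mathbf r,\mathbf q).$$

*Proof.* Apply admissibility to $\mathbf p\wedge\mathbf r$ and $\mathbf q\wedge\mathbf r$. Their join is majorized by $\mathbf r$, so its value is at least $F(\mathbf r)$. Hence
$$F(\mathbf p\wedge\mathbf q)\le F(\mathbf p\wedge\mathbf q\wedge\mathbf r)\le F(\mathbf r)+(1+\lambda)F(\mathbf p|\mathbf r)+(1+\mu)F(\mathbf q|\mathbf r).$$
It follows that
$$D_\wedge(\mathbf p,\mathbf q)\le(1+2\lambda)F(\mathbf p|\mathbf r)+F(\mathbf r|\mathbf p)+(1+2\mu)F(\mathbf q|\mathbf r)+F(\mathbf r|\mathbf q).$$
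All four conditional terms are non-negative, and $D_\wedge(\mathbf p,\mathbf r)=F(\mathbf p|\mathbf r)+F(\mathbf r|\mathbf p)$. ∎

## IV. Strong subadditivity and the information distance for Shannon, Rényi and Tsallis entropies

We begin with strong subadditivity. The proof uses a sign-change comparison in the manner of Karlin and Novikoff [14].

**Theorem 2.** Let $F$ be regular with log-convex curvature, for instance $F=H$ or $F=T_\alpha$ with $0<\alpha\le2$. For all $\mathbf p^1,\dots,\mathbf p^n,\mathbf r\in\mathcal P^\downarrow$,
$$F(\mathbf p^1\wedge\dots\wedge\mathbf p^n\,|\,\mathbf r)\le2\sum_{i=1}^nF(\mathbf p^i|\mathbf r). \tag{6}$$
Moreover, $D_\vee\le D_\wedge\le3D_\vee$. The constant $2$ is optimal already for $n=2$, and the constant $3$ is optimal.

*Proof.* We first show that $Z\le L+R$. This says that $\int_x^yKw\ge0$, where $K(t)=|t-c|-\tau(t)$. The function $K$ is convex, positive at $x$ and $y$, and negative at $c$, so it has exactly two zeros. Let $w_0(t)=Ce^{\beta t}$ agree with $w$ at these zeros. Log-convexity gives $K(w-w_0)\ge0$, so it suffices to treat $w_0$.

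If $\beta=0$, the claim is $ab\le(a^2+b^2)/2$. Otherwise an affine change of variable, possibly exchanging $a$ and $b$, reduces us to $w_0=e^t$ and $c=0$. With $\xi=1-e^{-a}$, we then have
$$Z=\xi(e^b-1),\qquad R=1+(b-1)e^b,\qquad L=\xi+(1-\xi)\ln(1-\xi).$$
As a function of $b$, the difference $Z-R$ is largest at $b=\xi$. Hence
$$Z-R\le e^\xi-1-\xi\le\sum_{j\ge2}\frac{\xi^j}{j(j-1)}=L.$$
By Theorem 1, $0\le\Delta\le A+B$, which is the comparison of the two distances.

For (6), replace each $\mathbf p^i$ by $\mathbf p^i\wedge\mathbf r$, so that $f_{\mathbf p^i}\ge f_{\mathbf r}$. On each interval of Lemma 2,
$$\int_x^y(f_{\mathbf m}-f)w\le N(L+R)\le\int_x^y|u-v|\,w\le\int_x^y(f-f_{\mathbf r})w.$$
Consequently
$$F(\mathbf m)-F(\mathbf r)\le2\int(f-f_{\mathbf r})w\le2\sum_i\int(f_{\mathbf p^i}-f_{\mathbf r})w,$$
which is (6).

For $n=2$ and $\mathbf r=\mathbf p^1\vee\mathbf p^2$, inequality (6) reads $A+B+\Delta\le2(A+B)$. Both optimality claims follow from Lemma 3 with $a_0=b_0$. ∎

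**Corollary 1.** For $0<\alpha<1$, the Rényi entropy satisfies (6), and the constant $2$ is optimal. For $1<\alpha<\infty$, it satisfies (6) with no finite constant, even for $n=2$.

*Proof.* Let $\alpha<1$, and write $\|\mathbf p^i\wedge\mathbf r\|_\alpha^\alpha=(1+z_i)\|\mathbf r\|_\alpha^\alpha$ with $z_i\ge0$. Theorem 2 for $T_\alpha$ bounds the corresponding ratio for the full meet by $1+2\sum_iz_i\le\prod_i(1+z_i)^2$. Taking logarithms gives (6), and Lemma 3 gives optimality.

Let $\alpha>1$. Take $\mathbf q$ uniform on $M$ points, and put $\varepsilon=M^{(1-\alpha)/\alpha}$, so that $\|\mathbf q\|_\alpha^\alpha=\varepsilon^\alpha$. Let $\mathbf p$ have first entry $\varepsilon$, with the remaining mass spread so thinly that $S_M(\mathbf p)\le2\varepsilon$ and $\sum_{i\ge2}p_i^\alpha\le\varepsilon^{\alpha+1}$. Monotonicity and supermodularity of $T_\alpha$ give
$$\varepsilon^\alpha\le\|\mathbf p\|_\alpha^\alpha\le\|\mathbf p\vee\mathbf q\|_\alpha^\alpha\le3\varepsilon^\alpha.$$
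The first $M$ entries of the meet are at most $1/M$ and sum to at most $2\varepsilon$. The first $\lfloor\varepsilon M\rfloor$ of them equal $1/M$. The entries after the $M$th are those of $\mathbf p$. Thus $\|\mathbf p\wedge\mathbf q\|_\alpha^\alpha$ lies between $\varepsilon^{\alpha+1}/2$ and $3\varepsilon^{\alpha+1}$. As $M\to\infty$,
$$\frac{\big(H_\alpha(\mathbf p),H_\alpha(\mathbf q),H_\alpha(\mathbf p\vee\mathbf q),H_\alpha(\mathbf p\wedge\mathbf q)\big)}{\ln M}\to\Big(1,1,1,1+\frac1\alpha\Big). \tag{7}$$
The choice $\mathbf r=\mathbf p\vee\mathbf q$ now rules out every constant. ∎

Rényi entropies with $0<\alpha<1$ are not supermodular [5, Theorem 4]. So, among the orders $0<\alpha<\infty$, the Shannon entropy alone is both supermodular and strongly subadditive up to a constant.

The triangle inequality requires unequal weights. The next theorem comes close to the necessary condition $\lambda\mu\ge1$ of Lemma 3.

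**Theorem 3.** Let $F=T_\alpha$ with $1\le\alpha\le2$, which includes the Shannon entropy. Every pair $\lambda,\mu>0$ satisfying
$$\lambda\mu\ge\cosh\Big(\frac15\ln\frac\lambda\mu\Big) \tag{8}$$
is admissible.

*Proof.* Condition (8) is symmetric, so by Theorem 1 it suffices to prove $Z\le\mu L+\lambda R$. This inequality is linear in $w$. If it holds for $w=1/t$, then it holds for $1/(t+s)$ with $s>0$, by translation. For $1<\alpha<2$, the function $t^{\alpha-2}$ is a positive multiple of $\int_0^\infty s^{\alpha-2}(t+s)^{-1}ds$, and $\alpha=2$ is a limiting case. We may thus take $w=1/t$. By homogeneity we take $c=1$, and by continuity we assume that (8) is strict.

With $z=x+y-1$, we have
$$L=x-1-\ln x,\qquad R=y-1-\ln y,\qquad Z=x\ln x+y\ln y-z\ln z.$$
Since $Z$ decreases in $x$, its value at $x=0$ gives $Z\le1+\ln y$. So $\Psi=Z-\mu L-\lambda R$ tends to $-\infty$ as $x\to0$ or $y\to\infty$, uniformly in the other variable. Also $\Psi\le0$ when $x=1$ or $y=1$.

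Suppose that $\Psi$ is positive somewhere. It then has an interior maximum, at which
$$\mu=\frac{x}{y-z}\ln\frac zx,\qquad\lambda=\frac{y}{z-x}\ln\frac yz.$$
Writing $z/x=e^{2s}$ and $y/z=e^{2t}$ with $s,t>0$, we find
$$\lambda\mu=\frac{e^{t-s}\,st}{\sinh s\,\sinh t},\qquad\frac\lambda\mu=\frac{t\sinh t}{s\sinh s}\,e^{3(s+t)}. \tag{9}$$
As $\lambda\mu>1$, we have $t>s$. Put $s=ge^{-\zeta}$, $t=ge^\zeta$ and $\delta=t-s=2g\sinh\zeta$, where $g,\zeta>0$. We now bound both sides of (8).

For the left side, use $t\coth t\le1+t^2/3$ and $(e^{2s}-1)/(2s)\ge1+s+2s^2/3$ to get
$$\lambda\mu-1=(t+t\coth t)\frac{2s}{e^{2s}-1}-1\le\frac{\delta(1+s)+(\delta^2-g^2)/3}{1+s+2s^2/3}.$$
The numerator must be positive, so we may lower the denominator to $1+s$. This gives
$$\lambda\mu\le1+\delta+\frac{\delta^2}3-\frac{g^2}{3(1+s)}. \tag{10}$$

For the right side, (9) and $\sinh t/\sinh s\ge t/s$ give $\frac15\ln(\lambda/\mu)\ge X:=\frac15(4\zeta+6g\cosh\zeta)$. Let
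$$Y=X^2/2=0.32\,\zeta^2+0.96\,g\zeta\cosh\zeta+0.72\,g^2+0.18\,\delta^2,$$
where the decimals are exact. The arithmetic–geometric mean inequality and $\zeta\cosh\zeta\ge\sinh\zeta$ give $Y\ge0.96\,\delta$, so $Y^2/6\ge0.1536\,\delta^2$. Comparing power series gives $\delta\le g\zeta(1.04+0.96\cosh\zeta)$. Since $0.18+0.1536>1/3$, we obtain
$$\cosh X\ge1+Y+\frac{Y^2}6\ge1+\delta+\frac{\delta^2}3+Q, \tag{11}$$
where
$$Q=0.08(\zeta-g)(4\zeta-9g)=0.32\big(\zeta-\tfrac{13}8g\big)^2-\frac{g^2}8.$$

If $g\ge\zeta$, then $Q\ge0$. If $g<\zeta$, then $s<\zeta e^{-\zeta}<1$, so $Q\ge-g^2/8\ge-g^2/(3(1+s))$. In both cases (10) and (11) give $\lambda\mu\le\cosh X$, contradicting the strict form of (8). ∎

We can now determine which powers of $D_\wedge$ are metrics.

**Theorem 4.** Let $F=T_\alpha$ with $1\le\alpha\le2$, which includes the Shannon entropy, and let $\gamma>0$. Then $D_\wedge^\gamma$ is a metric on $\mathcal P^\downarrow$ if and only if
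$$\gamma\le\log_62=0.3868\ldots$$

*Proof.* The triangle inequality through $\mathbf p\vee\mathbf q$ reads $(A+B+2\Delta)^\gamma\le A^\gamma+B^\gamma$. Lemma 3 with $a_0=b_0$ then forces $6^\gamma\le2$.

For the converse, let $\kappa=\log_23$ and $\psi(\rho)=\frac12[(1+\rho)^\kappa-1]$. Note that $11/7<\kappa<5/3$, because $2^{11}<3^7$ and $3^3<2^5$. We claim that $(\psi(\rho),\psi(1/\rho))$ is admissible for every $\rho>0$.

We first bound $\psi$ from below. Put $\nu=\kappa-1$ and
$$h(\rho)=\frac{\psi(\rho)}\rho=\frac\kappa2\int_0^1(1+s\rho)^\nu ds.$$
Let $s\in[0,1]$ be random with density proportional to $(1+s\rho)^\nu$, and set $W=s/(1+s\rho)$. Then $h'/h=\nu\,\mathbb EW$ and $h''/h=-\nu(1-\nu)\,\mathbb EW^2$.

The density of $W$ on $[0,1/(1+\rho)]$ is proportional to $(1-\rho W)^{-\nu-2}$. It is increasing, so the quantile function of $W$ is concave. Favard's inequality [15] states that $\int_0^1G^2\le\frac43(\int_0^1G)^2$ for every concave $G\ge0$. Hence $\mathbb EW^2\le\frac43(\mathbb EW)^2$, and
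$$\frac{(h^2)''}{2h^2}\ge\frac{\nu(7\nu-4)}3(\mathbb EW)^2\ge0.$$
So $h^2$ lies above its tangent at $\rho=1$, which is $1-\theta+\theta\rho$ with $\theta=\frac32\kappa-2$. Therefore $\psi(\rho)\ge\lambda$ and $\psi(1/\rho)\ge\mu$, where
$$\lambda=\rho\sqrt{1-\theta+\theta\rho},\qquad\mu=\rho^{-1}\sqrt{1-\theta+\theta/\rho}.$$

Next we check (8) for this pair. By symmetry, assume $\rho=e^{2\sigma}$ with $\sigma\ge0$. Let $\eta=1-2\theta=5-3\kappa\in(0,2/7)$. Then $\lambda\mu=\cosh\omega$, where $\sinh\omega=\sqrt{1-\eta^2}\,\sinh\sigma$. With $\epsilon=\cosh^{-2}\omega\in(0,1]$, differentiation gives
$$\frac{d\omega}{d\sigma}=\sqrt{1-\eta^2\epsilon},\qquad\frac d{d\sigma}\Big(\frac15\ln\frac\lambda\mu\Big)=1-\frac{\eta\epsilon}5.$$
The first derivative is at least the second, since $\eta(1+\epsilon/25)\le2/5$. Both functions vanish at $\sigma=0$, so (8) holds. Theorem 3 now proves the claim.

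By Lemma 4,
$$D_\wedge(\mathbf p,\mathbf q)\le(1+\rho)^\kappa D_\wedge(\mathbf p,\mathbf r)+(1+1/\rho)^\kappa D_\wedge(\mathbf r,\mathbf q).$$
By (1), $D_\wedge$ is positive on distinct distributions. For $\mathbf r\ne\mathbf p,\mathbf q$, take $\gamma=1/(1+\kappa)=\log_62$ and $\rho=[D_\wedge(\mathbf r,\mathbf q)/D_\wedge(\mathbf p,\mathbf r)]^\gamma$. The right side becomes $[D_\wedge(\mathbf p,\mathbf r)^\gamma+D_\wedge(\mathbf r,\mathbf q)^\gamma]^{1/\gamma}$, which gives the triangle inequality. Smaller exponents follow, because a power at most $1$ of a metric is a metric. ∎

We now compare these inequalities with the method of [4]. Call a *precursor* any majorization relation, valid for all $\mathbf p,\mathbf q$, between two direct sums or between two tensor products of copies of $\mathbf p$, $\mathbf q$, $\mathbf p\vee\mathbf q$, $\mathbf p\wedge\mathbf q$ and $\mathbf e$. Applying $H$ to a precursor gives a linear inequality for the vector
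$$\mathbf h=\big(H(\mathbf p),H(\mathbf q),H(\mathbf p\vee\mathbf q),H(\mathbf p\wedge\mathbf q)\big).$$

**Corollary 2.** No inequality $\Delta\le\lambda A+\mu B$ is a non-negative combination of inequalities obtained from precursors in this way. Furthermore, the closed convex cone generated by the vectors $\mathbf h$, for $\mathbf p,\mathbf q\in\mathcal P^\downarrow$, is not polyhedral.

*Proof.* The point $(10,10,10,11)$ has $A=B=0<\Delta$. We show that it satisfies every inequality obtained from a precursor.

An inequality from a tensor-product precursor also holds for $H_{10}$, which is additive and Schur-concave. By (7), it holds at our point.

An inequality from a direct-sum precursor also holds for $F_0-F_0(\mathbf e)$, where $F_0(\mathbf p)=\sum_i\min(p_i,0.3)$, because both sides have equally many summands. Take $\mathbf p=(0.5,0.25,0.25)$ and $\mathbf q=(0.4,0.4,0.2)$. Their join is $(0.5,0.3,0.2)$ and their meet is $(0.4,0.35,0.25)$. The four values are $(0.5,0.5,0.5,0.55)$, a multiple of our point.

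If the cone were polyhedral, the admissible pairs for $H$ would form a polyhedron, whose projection on the $\lambda$-axis would be closed. But Lemma 3 forces $\lambda>0$, while every $\lambda>0$ satisfies (8) for large $\mu$. The projection is therefore $(0,\infty)$. ∎

## V. Step densities and matrix concavity

The exponent $\log_62$ reflects the integer slopes of the profiles. To remove this constraint, let $\mathcal D$ be the set of non-increasing probability densities on $[0,\infty)$ with finitely many steps. Order them by their partial integrals, and put $F(p)=\int\varphi(p(s))\,ds$.

The profiles $f_p(t)=\int\min(p(s),t)\,ds$ are now all the concave piecewise linear functions that vanish at $0$ and eventually equal $1$. The join corresponds to the minimum of the profiles, and the meet to the least concave majorant of their maximum. Lemma 1(b,c), Eq. (1) and Lemma 4 (for positive weights) carry over unchanged.

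A function is *matrix concave of order two* if it is concave in the Loewner order on $2\times2$ Hermitian matrices with spectrum in its domain. Brackets below denote divided differences of $-\varphi$.

**Lemma 5** (Kraus [16]; Hansen and Tomiyama [17, Theorem 2.3]). For $\varphi\in C^4(0,\infty)$ with $w=-\varphi''>0$, the following are equivalent:

- $\varphi$ is matrix concave of order two;
- $w^{-1/3}$ is concave;
- $[s,s,t]^2\le[s,s,s]\,[s,t,t]$ for all $s,t>0$.

**Theorem 5.** Let $F$ be regular with $\varphi\in C^4(0,\infty)$. The following are equivalent:

(i) $\sqrt{D_\wedge}$ is a metric on $\mathcal D$;

(ii) $\Delta\le\sqrt{AB}$ for all pairs in $\mathcal D$;

(iii) $\varphi$ is matrix concave of order two on $(0,\infty)$.

In particular, they hold for the differential Shannon entropy, and for the Tsallis entropy of order $\alpha>0$ exactly when $\alpha\le2$.

*Proof.* Statement (ii) is the triangle inequality for $\sqrt{D_\wedge}$ through the join, so (i) implies (ii). Conversely, (ii) makes every pair $(\rho/2,1/(2\rho))$ admissible on $\mathcal D$. Optimizing Lemma 4 over $\rho>0$ gives (i).

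Let $\Lambda(t)=\min\{b(t-x),a(y-t)\}/(a+b)$. We show that (ii) is equivalent to
$$\int_x^y\Lambda w\le\sqrt{LR}\qquad\text{for all }0<x<c<y. \tag{12}$$
Let $f=\max(f_p,f_q)$. On a component $(x,y)$ of $\{f_{p\wedge q}>f\}$, the function $f_{p\wedge q}$ is affine and agrees with $f$ at both ends. By concavity, neither profile touches it at both ends. So $x>0$, one profile $u$ touches at $x$, the other profile $v$ touches at $y$, and they cross at some $c\in(x,y)$. The chords $\bar u,\bar v$ from the proof of Lemma 2 give (2), together with
$$f_{p\wedge q}-f\le f_{p\wedge q}-\max(\bar u,\bar v)=N\Lambda.$$
Summing (12) over the components and using the Cauchy–Schwarz inequality gives (ii).

In the other direction, view the vectors (3) as densities whose steps have a common width $\varepsilon$, chosen for normalization. On $[x,y]$ their profiles are affine, differ in slope by $\varepsilon$, and cross at $c$. Hence $\Delta\ge\varepsilon\int\Lambda w$, while $A/\varepsilon\to L$ and $B/\varepsilon\to R$ by (4). So (ii) implies (12).

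We have $L=a^2[x,x,c]$, $R=b^2[c,y,y]$ and $\int\Lambda w=ab\,[x,c,y]$. Thus (12) reads
$$[x,c,y]^2\le[x,x,c]\,[c,y,y].$$
Letting $c\to x$ and $c\to y$ gives the last condition of Lemma 5, and hence (iii).

Finally, assume (iii), so that $w^{-1/3}$ is concave. For $\rho>0$, the function
$$K=\rho(c-t)_++\rho^{-1}(t-c)_+-2\Lambda$$
is convex, positive at $x$ and $y$, and negative at $c$. Let $\ell$ be the affine function agreeing with $w^{-1/3}$ at the two zeros of $K$. By concavity, $\ell>0$ and $K(w-\ell^{-3})\ge0$ on $[x,y]$.

For the curvature $\ell^{-3}$, the divided differences are $[t_0,t_1,t_2]=1/(2\ell(t_0)\ell(t_1)\ell(t_2))$. So (12) is an equality for this curvature, and $\int K\ell^{-3}\ge0$. Therefore $\int Kw\ge0$ for every $\rho>0$, which is (12).

For Tsallis entropies, $w^{-1/3}$ is proportional to $t^{(2-\alpha)/3}$. For $\alpha>0$, this is concave exactly when $\alpha\le2$. ∎

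## VI. Conclusion

On the majorization lattice, the Shannon entropy is strongly subadditive up to the optimal factor $2$, and its information distance becomes a metric at the optimal exponent $\log_62$. These properties depend on the curvature of $-t\ln t$ and not only on its concavity. Direct-sum and tensor-product precursors do not imply them.

The first result has a direct reading for entanglement. By Nielsen's theorem [18], the meet of several Schmidt vectors describes their optimal common resource [19]. Thus $H(\mathbf p|\mathbf r)$ is the least extra entanglement entropy of a pure state that can produce either $\mathbf r$ or $\mathbf p$. Providing for many new targets at once can cost more than the sum of the separate costs, but never more than twice that sum.

We have not determined the best constants in a fixed dimension, or the metric exponent on $\mathcal P^\downarrow$ for Tsallis orders outside $[1,2]$. The number $1/5$ in (8) is not claimed to be optimal.
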